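# An Exponential Lower Bound for the Generalized Rosen Algorithm in Monotone Spline Estimation With Panel Count Data

Claude

*Autonomous unpublished manuscript*

We study the worst-case cost of the generalized Rosen algorithm, the active-set Newton method with which Lu, Zhang, and Huang (2009) compute monotone spline likelihood estimators from panel count data. Consider cubic splines with $q$ coefficients and equally spaced knots on a fixed interval. For every sample size $Cq^2\le n\le 2^q$, we construct data with one visit per subject, counts equal to 0 or 1, and visit times of $O(q)$ binary digits. On these data the algorithm, run in exact arithmetic from its recommended starting value with any tolerance at most $2^{-Cq}$, needs at least $\varphi^{q/6-4}$ iterations, where $\varphi$ is the golden ratio. During these iterations the log likelihood stays at least $cn$ below its maximum. Here $C$ and $c$ are absolute constants. With $q\asymp n^\nu$ and $0<\nu<1/2$, the range used in the asymptotic theory, the lower bound is exponential in $n^\nu$.

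KEY WORDS: Active set; Computational complexity; Counting process; Fibonacci numbers; Gradient projection; Monotone polynomial splines.

## 1. INTRODUCTION

Studies of recurrent events often record only how many events a subject has had by each clinic visit. Estimating the mean function from such panel count data requires maximizing a likelihood under order constraints. Standard errors are commonly obtained by the bootstrap, so the maximization may be repeated hundreds of times.

Sun and Kalbfleisch (1995) and Wellner and Zhang (2000, 2007) studied step-function estimators. Lu, Zhang, and Huang (2009) instead represented the logarithm of the baseline mean function by a cubic spline with nondecreasing coefficients. One of their main aims was to reduce computation. They used the generalized Rosen algorithm (Rosen 1960; Jamshidian 2004; Zhang and Jamshidian 2004), reported large savings, and observed that the active constraints were usually found within a few iterations. The algorithm has since been used for other spline likelihoods; see Zhang, Hua, and Huang (2010) and Wu and Zhang (2012). We ask whether this experience can be strengthened to a polynomial bound on the number of iterations.

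For general optimization problems, related methods are known to be slow. Klee and Minty (1972) showed this for the simplex method, and Murty (1978) and Fathi (1979) for complementary pivoting. De Loera, Haddock, and Rademacher (2020) gave an exponential example for Wolfe's minimum-norm-point method with one insertion rule. The closest result is that of Disser and Mosis (2026). They showed that Wolfe's method generalizes the simplex method, and obtained exponential bounds for Wolfe's original rule and for the nonnegative least squares algorithm of Lawson and Hanson (1974).

Those results concern problems in which the matrix can be chosen. In spline estimation the constraints are fixed, and each row of the design matrix has at most four nonzero entries, all determined by one visit time. The subjects have equal weights, the responses are integers, the objective is not quadratic, and the starting value is prescribed. Structure of this kind can make a problem easy. With one visit per subject and no covariates, the step-function estimator is an isotonic regression and takes linear time after sorting.

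In this article, we show that the structure does not protect the spline algorithm. When the tolerance is exponentially small in the number of coefficients, the algorithm can need exponentially many iterations even to come close to the maximum log likelihood. Two ideas are borrowed. Geometric scaling to mislead a largest-coefficient rule goes back to Klee and Minty (1972). Delaying the entry of a variable by giving it a very small scale is used for the lasso path by Mairal and Yu (2012). Our contribution is a Fibonacci counter that can be built from visit times and binary counts, together with an analysis of the Newton iterations from the prescribed start.

Section 2 describes the estimator and the algorithm. Section 3 states the results, and Section 4 constructs the data. Section 5 discusses limitations and open problems. Proofs are in the Appendix.

## 2. THE SPLINE LIKELIHOOD AND THE GENERALIZED ROSEN ALGORITHM

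After rescaling time, let the study interval be $[0,q-3]$, with simple knots at the interior integers and fourfold knots at the ends. Let $B_1,\dots,B_q$ be the cubic B-splines, and write $s_\alpha=\sum_j\alpha_jB_j$ and $D_j\alpha=\alpha_{j+1}-\alpha_j$.

We use the following standard facts (de Boor 2001). The $B_j$ are nonnegative and sum to one, with $B_1(t)=(1-t)_+^3$ and $B_q(t)=(t-q+4)_+^3$. On $(j-1,j)$, exactly $B_j,\dots,B_{j+3}$ are positive, and they form a basis of the cubics. If $4\le j\le q-3$ and $P$ is any polynomial piece of $s_\alpha$ within $[j-4,j]$, then
$$\alpha_j=P(j-2)-P''(j-2)/6. \tag{1}$$
For $5\le j\le q-4$,
$$s_\alpha(j-2)=\frac{\alpha_{j-1}+4\alpha_j+\alpha_{j+1}}6,\qquad s_\alpha'(j-2)=\frac{\alpha_{j+1}-\alpha_{j-1}}2. \tag{2}$$

Suppose that subject $i$ is seen once, at time $T_i$, with count $N_i$, and that there are no covariates. The spline log likelihood and log pseudo-likelihood then both equal
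$$\ell(\alpha)=\sum_{i=1}^n\{N_is_\alpha(T_i)-\mu_i\},\qquad \mu_i=\exp s_\alpha(T_i).$$
The estimator $\hat\alpha$ maximizes $\ell$ subject to $D_j\alpha\ge0$ for $1\le j\le q-1$.

Let $g$ and $W$ be the gradient and negative Hessian of $\ell$. The algorithm keeps a feasible $\alpha$ and a set $\mathcal A$ of active constraints. Its direction $d$ and multipliers $\lambda_j$ solve
$$(g-Wd)^Tv=\sum_{j\in\mathcal A}\lambda_jD_jv\ \text{ for all }v,\qquad D_jd=0\ \text{ for }j\in\mathcal A. \tag{3}$$
We call $\alpha+d$ the *target*. One iteration of the algorithm of Lu, Zhang, and Huang (2009) is as follows.

S1: (**Direction**) Compute $d$. Let $\gamma$ be the minimum of $-D_j\alpha/D_jd$ over $j\notin\mathcal A$ with $D_jd<0$, and let $\gamma=\infty$ if there is no such $j$.

S2: (**Step halving**) Let $h$ be the largest of $1,1/2,1/4,\dots$ with $\ell(\alpha+hd)>\ell(\alpha)$. Take $h=1$ if $d=0$.

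S3: (**Update**) Replace $\alpha$ by $\alpha+\min(\gamma,h)d$. If $\gamma\le h$, add the indices attaining $\gamma$ to $\mathcal A$.

S4: (**Test**) If the Euclidean norm of $d$ is less than $\varepsilon$, compute the multipliers at the current $(\alpha,\mathcal A)$. Stop if none is positive. Otherwise remove from $\mathcal A$ the index with the largest multiplier.

A computation of the multipliers in S4 is called a *test*, and a removal is called a *release*. Each iteration makes at most one release. By concavity, $\ell$ never decreases.

## 3. COMPLEXITY RESULTS

The conditions involve an absolute constant $C_*$.

C1: The spline space is that of Section 2, and $C_*q^2\le n\le2^q$.

C2: The algorithm runs in exact arithmetic from $\alpha^0=(0,0,1,\dots,q-2)$ with $\mathcal A=\{1\}$.

C3: The tolerance satisfies $0<\varepsilon\le2^{-C_*q}$.

Remark 1. The starting value in C2 is the one recommended by Lu, Zhang, and Huang (2009). C3 asks for $O(q)$ digits of accuracy. It plays the role of the exact solution of subproblems in the usual analysis of active-set methods.

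**Theorem 1 (Exponential Lower Bound).** There are absolute constants $C_*,c_*>0$ with the following property. Under C1, there is a data set of $n$ subjects, each with one visit and a count in $\{0,1\}$, such that:

(a) $W$ is positive definite everywhere, and $\hat\alpha$ exists and is unique.

(b) Under C2 and C3, the algorithm can neither stop nor reach an iterate with $\ell(\alpha)>\ell(\hat\alpha)-c_*n$ before it has made at least $\varphi^{q/6-4}$ releases, where $\varphi=(1+\sqrt5)/2$.

The vector of visit times may be chosen anywhere in a cube of side $2^{-C_*q}$. In particular, the times may be taken distinct and with $O(q)$ binary digits.

**Corollary 1.** Consider the spline space of Section 2 and assume C2.

(a) If $q\asymp n^\nu$ with $0<\nu<1/2$ and C3 holds, then for some $c>0$ and all large $n$ the worst-case number of iterations is at least $\exp(cn^\nu)$.

(b) For every sufficiently small $\varepsilon$, there is a problem with $q=O\{\log(1/\varepsilon)\}$ and $n=O\{\log^2(1/\varepsilon)\}$ that requires at least $\varepsilon^{-c}$ iterations, where $c>0$ is absolute.

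Part (a) is immediate. For (b), take $q=\lfloor C_*^{-1}\log_2(1/\varepsilon)\rfloor$ and $n=\lceil C_*q^2\rceil$.

Remark 2. No polynomial in the bit length of the data and $\log(1/\varepsilon)$ bounds the number of iterations. Part (a) includes the cube-root rule for the number of knots used by Lu, Zhang, and Huang (2009). The releases counted in the proof occur at distinct active sets, of which there are only $2^{q-1}$. The worst-case number of active sets visited by a run that completes these releases is therefore $2^{\Theta(q)}$.

Remark 3. The bound extends to the proportional mean model with any fixed number $p$ of covariates. Make $2p$ copies of the data, with covariate vectors $\pm e_1,\dots,\pm e_p$. At the recommended starting value $\beta=0$, the score for $\beta$ and the mixed second derivatives vanish for every $\alpha$. Hence $\beta$ stays at zero, $\ell$ is multiplied by $2p$, and the iterates $\alpha$ are unchanged.

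## 4. CONSTRUCTION OF THE DATA

The data consist of $q$ groups of subjects, the members of a group being seen at nearly the same time. The groups essentially fix the value of the spline at certain sites. This leaves about $q/6$ differences $D_j\alpha$ undetermined, and we call them *switches*. They are determined by pairs of very close groups, which impose weak quadratic penalties on the slope. The penalties make the algorithm pass through a Fibonacci number of switch patterns.

Two further groups are seen where $B_1$ and $B_q$ are nearly zero. The first and last constraints thus have very small multipliers and must wait for all the others. Releasing the first starts the counter. Releasing the last is necessary for approaching the maximum.

Throughout, $C$ and $c$ denote positive absolute constants, and $H$ denotes a quantity of the form $2^{Cq}$. All may change from line to line. We use a small parameter $\eta$, on which $C$, $c$ and $H$ do not depend. Only finitely many inequalities of the form $H\eta\le c$ are required, so we may take $\eta=2^{-C_1q}$ for an absolute constant $C_1$. Taking $C_*$ large ensures that $q$ and $n/q^2$ are large and that $\varepsilon\le\eta^3$. Put
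$$\omega=10^{-4},\qquad \rho=\frac{7\omega+8\omega^2}{5(2-\omega)(3-4\omega)}<\frac\omega2,$$
$$k=\lfloor (q-11)/6\rfloor,\qquad M=\lfloor n/(2q)\rfloor,\qquad M'=\lfloor n/10\rfloor .$$

**Step 1 (Sites and counts).** The set $\mathcal P$ of sites consists of

- the points $1,\ 4/3,\ 5/3,\ 2$;
- for $1\le i\le k$, the points $t_i=6i-2$, $6i+1-2\omega$, $6i+1-\omega$, $6i+1$ and $6i+2$;
- the points $j-7/2$, for $6k+6\le j\le q-5$.

Each $t_i$ receives two groups of $M$ subjects, and every other site receives one. There is one more group of size $M$, labeled 0, and there are five groups of size $M'$, described in Step 4. All remaining subjects join the group at the last site. Let $n_t$ be the number of subjects at site $t$, with $n_0=M$.

Define $\bar\alpha$ by $\bar\alpha_1=\bar\alpha_2=-7$, $D_{6i}\bar\alpha=0$ for $1\le i\le k$, and $D_j\bar\alpha=1/q$ for the other $j\ge2$. In each group at site $t$, the proportion $\pi_t$ of subjects with count 1 is $\exp s_{\bar\alpha}(t)$, rounded up to an attainable value. In group 0 the proportion is $\pi_0=\pi_1-2/M$. Put $y_t^*=\log\pi_t$ and $\Delta=\log\{\pi_1/(\pi_1-1/M)\}$. Then
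$$|y_t^*-s_{\bar\alpha}(t)|\le \frac CM\ \ (t\in\mathcal P),\qquad \frac1M\le\Delta\le \frac CM,\qquad 2\Delta\le y_1^*-y_0^*\le3\Delta. \tag{4}$$

**Step 2 (The counter).** Write $y_t=s_\alpha(t)$ for $t\in\mathcal P$. Switch $i$ is $x_i=D_{6i}\alpha$. Let $\sigma_i=2\Delta\rho^{i-1}$, and define affine functions of $\alpha$ by
$$X_i=x_i/\sigma_i,\qquad u_1=-2-3(y_1-y_1^*)/\Delta,\qquad u_{i+1}=6X_i-u_i-1,\qquad r_i=X_i-u_i. \tag{5}$$
The penalty to be produced is
$$Q=\frac12\sum_{i=1}^k\omega^ir_i^2 .$$
Let $\mathcal E$ be the affine space on which $y_t=y_t^*$ for all $t\in\mathcal P\setminus\{1\}$. Lemma A1 shows that there are constants $b_i=O(H)$ such that
$$s_\alpha'(t_i)=b_i+\tfrac25\sigma_ir_i\qquad\text{on }\mathcal E. \tag{6}$$

**Step 3 (Visit times).** Define $h_i>0$ by $M\pi_{t_i}h_i^2(2\sigma_i/5)^2=\omega^i/2$, so that $1/H\le h_i\le H$. The two groups of site $t_i$ are seen at $t_i-\eta h_i$ and $t_i+\eta h_i$. The visit of one of these subjects, with count 0, is shifted further by $-2Mb_i\eta^2h_i^2$. The groups of the other sites are seen at their sites. Group 0 is seen at $1-\eta^3$.

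**Step 4 (The last five groups).** Put $a=(\alpha_{q-4},\dots,\alpha_{q-1})$ and $P_a(w)=s_\alpha(q-4+w)$ for $-1\le w\le0$. The map $a\mapsto P_a$ is a linear bijection onto the cubics and does not depend on $q$. Let $a^0=(-4,-3,-2,-1)$. Define $a^*$ by $P_{a^*}(w)=P_{a^0}(w)+\kappa(w-w^3)$, with $\kappa\in(0,1)$ so small that $\|a^*-a^0\|_\infty\le1/10$.

The function $f(w)=\exp\{\kappa(w-w^3)\}$ has $f^{(4)}(0)=\kappa^4-24\kappa^2<0$. Fix $-1<w_1<\dots<w_4<0$ with $f^{(4)}<0$ on $[w_1,0]$. Let $L_1,\dots,L_4$ satisfy $P(0)=\sum_mL_mP(w_m)$ for all cubics $P$. The remainder formula for interpolation gives $\sum_mL_mf(w_m)>f(0)=1$. Fix a small $\zeta\in(0,1/2)$ with $e^\zeta<\sum_mL_mf(w_m)$.

For $m\le4$, the $m$th group is seen at $q-4+w_m$, and its proportion $\pi_m'$ of ones is $\exp P_{a^*}(w_m)$. The fifth group is seen at $q-4+\eta^4$, with $\pi_5'=\exp\{P_{a^*}(0)+\zeta\}$. These proportions are rounded to multiples of $1/M'$. Define
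$$\Phi(a,z)=\sum_{m=1}^4\{\pi_m'P_a(w_m)-e^{P_a(w_m)}\}+\pi_5'\{P_a(0)+z\}-e^{P_a(0)+z}.$$

This function is strictly concave and tends to $-\infty$ at infinity. Let $(a^+,z^+)$ maximize $\Phi$, and let $a^\circ$ maximize $\Phi(\cdot,0)$. Both depend continuously on the proportions. Without rounding, $(a^+,z^+)=(a^*,\zeta)$, and $a^\circ\to a^*$ as $\zeta\to0$. Hence, for a small fixed $\zeta$ and all large $n$,
$$\|a^\circ-a^0\|_\infty\le\tfrac14,\quad \|a^+-a^0\|_\infty\le\tfrac14,\quad 0<z^+\le1,\quad \Phi(a^+,z^+)\ge\Phi(a^\circ,0)+c, \tag{7}$$
$$\pi_5'e^{-P_{a^0}(0)}-\sum_{m=1}^4L_m\pi_m'e^{-P_{a^0}(w_m)}\le-c. \tag{8}$$

Finally, each visit time may be changed arbitrarily by at most $\eta^7$. This gives the cube in Theorem 1.

## 5. FINAL REMARKS AND FURTHER PROBLEMS

The good performance reported for the generalized Rosen algorithm cannot be deduced from concavity, the local support of B-splines, equally spaced knots and bounded counts. All of these are present in our example. A polynomial guarantee must use further properties of the data or a different algorithm.

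The result is a worst-case statement. The data have positive probability under any Poisson model with a positive mean function and a positive visit density, but they are far from typical. They are extremely ill conditioned, and the maximizing spline is very steep beyond the last visit. We do not claim that the algorithm is slow on well-spread random designs.

Several cases remain open. The proof does not cover a tolerance that stays fixed as $q$ grows, or boundary knots placed at the smallest and largest visit times. It also relies on the comparison of unstandardized multipliers in S4. It would be useful to know whether dividing each multiplier by its standard error gives a polynomial algorithm for monotone splines.

## APPENDIX: PROOFS AND TECHNICAL DETAILS

Put $y=(y_t)_{t\in\mathcal P}$, $y_0=y_1-\eta^9D_1\alpha$, and $z=\eta^{12}D_{q-1}\alpha$. These, together with $x$ and $a$, are linear functions of the coefficient vector. Their values at a vector $v$ are written $y_t(v)$, $x_i(v)$, and so on.

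**Lemma A1.** The map $(\alpha_2,\dots,\alpha_{q-5})\mapsto(y,x)$ is a bijection, and its inverse has norm at most $C$ with respect to the maximum norms. Moreover, (6) holds.

*Proof.* By (1), the cubic $w(w+\delta)(w+2\delta)$, with $w$ measured from a knot, gives the coefficient
$$(m+\delta)(m^2+2m\delta-1) \tag{A1}$$
to the B-spline centered at $w=m$.

Let $s_v$ vanish on $\mathcal P\setminus\{1\}$. On $[1,2]$ it is a multiple of this cubic with $w=t-2$ and $\delta=1/3$. The cubic equals $-2/9$ at $w=-1$, and (A1) equals $8/9$ at $m=1$. Thus $v_5=-4y_1(v)$.

At the site $t_i$, (2) gives
$$v_{6i+1}=\{4x_i(v)-v_{6i-1}\}/5,\qquad s_v'(t_i)=\tfrac25\{x_i(v)-\tfrac32v_{6i-1}\}.$$
On $[6i,6i+1]$, apply (A1) with $w=t-6i-1$ and $\delta=\omega$. The coefficients $v_{6i+1},v_{6i+3},v_{6i+4}$ are proportional to $(\omega-2)(3-4\omega)$, $-\omega$ and $2\omega(1+\omega)$. The site $6i+2$ then gives
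$$v_{6i+5}=-v_{6i+3}-4v_{6i+4}=5\rho\,v_{6i+1}.$$
With $U_i=3v_{6i-1}/2$, we have shown that
$$U_1=-6y_1(v),\qquad U_{i+1}=\rho\{6x_i(v)-U_i\},\qquad s_v'(t_i)=\tfrac25\{x_i(v)-U_i\}.$$
Comparison with (5) shows that $U_i/\sigma_i$ is the increment of $u_i$ along $v$. Therefore $s_\alpha'(t_i)-2\sigma_ir_i/5$ is constant on $\mathcal E$.

The first four sites determine $\alpha_2,\dots,\alpha_5$. The calculation above shows that $\alpha_{6i},\dots,\alpha_{6i+5}$ are determined by $\alpha_{6i-1}$, $x_i$ and five site values, through a linear map that does not depend on $i$. The coefficient of $\alpha_{6i-1}$ in $\alpha_{6i+5}$ is $-\rho$. Each of the at most six remaining coefficients $\alpha_j$ is determined by its predecessors and the value at $j-7/2$. Summing a geometric series gives the bound on the inverse. Evaluating (6) at $y=y^*$, $x=0$ gives $b_i=O(H)$. ∎

Thus $(y_0,y,x,a,z)$ is a system of linear coordinates on $\mathbb R^q$. Partial derivatives below refer to these coordinates. Let $|v|$ be the maximum norm in them. Let $|v|_\eta$ be the same norm with the $x$-coordinates multiplied by $\eta$, so that $\eta|v|\le|v|_\eta\le|v|$. We have $|v|\le C\|v\|_\infty$, and $|v_j|\le C|v|$ for $2\le j\le q-1$.

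For fixed $y_1$, the relations $X_i=u_i+r_i$ and $u_{i+1}=5u_i+6r_i-1$ invert the map $x\mapsto r$, and the linear part of the inverse has norm at most $H$. This has two consequences. The Hessian of $Q$ in $x$ has smallest eigenvalue at least $1/H$. Also, by Lemma A1,
$$\max_i|x_i(v)|\le H\{\max_{t\in\mathcal P}|y_t(v)|+\max_i|s_v'(t_i)|\}. \tag{A2}$$

**Lemma A2.** On $\{|\alpha|\le2q\}$,
$$\ell=\sum_{t\in\mathcal P\cup\{0\}}n_t(\pi_ty_t-e^{y_t})+\eta^2\Psi(y,x)+R_1(y_0,y,x)+M'\Phi(a,z)+R_2(a,z). \tag{A3}$$
Here $R_1$, $R_2$ and their first two derivatives are $O(H\eta^3)$. The first three derivatives of $\Psi$ are $O(H)$, and $\Psi+Q$ is constant on $\mathcal E$. Moreover, for all $v$,
$$\max_{i:N_i=1}|s_v(T_i)|\ge|v|_\eta/H,\qquad\text{and}\qquad v^TW(\alpha)v\ge|v|_\eta^2/H\ \text{ if }|\alpha|\le2q. \tag{A4}$$

*Proof.* The last five groups involve only $(a,z)$, and the other groups involve only $(y_0,y,x)$. Each $s_\alpha(T_i)$ is a linear form of norm at most $C$. Up to a linear form of norm $O(H\eta^3)$, it equals

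- $y_0$ in group 0;
- $y_t$ at a site with one group;
- $P_a(w_m)$ or $P_a(0)+z$ in the last five groups;
- the second-order Taylor polynomial of $s_\alpha$ about $t_j$, evaluated at $T_i$, for a subject of site $t_j$.

The first and third statements use $B_1(T_i)=\eta^9\{1+O(\eta^4)\}$ in group 0 and $B_q(T_i)=\eta^{12}\{1+O(\eta^3)\}$ in the last group. The fourth holds because $s_\alpha''$ is Lipschitz.

At $t_i$ the first-order terms of the two groups cancel. The second-order terms and the shifted subject give (A3), with $s=s_\alpha$ and
$$\Psi=\sum_{i=1}^kMh_i^2\left[\{\pi_{t_i}-e^{s(t_i)}\}s''(t_i)-e^{s(t_i)}\{s'(t_i)^2-2b_is'(t_i)\}\right].$$
On $\mathcal E$ this is a constant minus $\sum_iM\pi_{t_i}h_i^2\{s'(t_i)-b_i\}^2$. That sum equals $Q$, by (6) and the choice of $h_i$.

For (A4), let $m$ denote the maximum on its left side. Every group contains a subject with count 1. Use one from each group, taking sums and differences at the sites $t_i$. Every coordinate of $v$ other than the $x_i$ is then $O(Hm+H\eta^2|v|)$, and so is each $\eta s_v'(t_i)$. By (A2), $|v|_\eta\le Hm+H\eta|v|_\eta$, which proves the first inequality. The second follows because $\mu_i\ge1/H$ when $|\alpha|\le2q$. ∎

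We next describe the counter. Put $Q_l=\omega^{-l}\,\partial Q/\partial X_l$, and call a point *balanced at $l$* if $|Q_l|\le\omega$. Since $Q_l$ is affine, convex combinations preserve balance.

**Lemma A3.** Suppose that, for every $l\ge j$, either $X_l=0$ or the point is balanced at $l$. Then, for $j\le l\le k$,
$$|Q_l-r_l|\le0.02(1+|u_l|),\qquad |X_l|\le2(1+|u_l|),\qquad 1+|u_{l+1}|\le11(1+|u_l|). \tag{A5}$$
If the point is balanced at $l\ge j$, then:

(i) $u_l\ge0.9$ implies $X_l>0$ and $u_{l+1}\ge u_l$;

(ii) $u_l\le-0.9$ implies $X_l<0$;

(iii) $X_l=0$ implies $u_{l+1}\le-0.9$.

*Proof.* Let $G_{k+1}=0$ and $G_l=r_l-\omega G_{l+1}$. Differentiating (5) gives $Q_l=r_l-6\omega G_{l+1}$. We show by backward induction that $|G_l|\le2(1+|u_l|)$.

Since $u_{l+1}=5u_l+6r_l-1$, we have $1+|u_{l+1}|\le2+5|u_l|+6|r_l|$. At a balanced $l$, the induction hypothesis gives $|r_l|\le\omega+12\omega(2+5|u_l|+6|r_l|)$, and so
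$$|r_l|\le0.01(1+|u_l|). \tag{A6}$$
If $X_l=0$, then $|r_l|=|u_l|$. In both cases $|r_l|\le1+|u_l|$. This gives the last two bounds in (A5), and hence $|G_{l+1}|\le22(1+|u_l|)$. The induction step and the first bound follow. Statements (i)–(iii) follow from (5) and (A6). ∎

Record the switches by a word of length $k$. Its $l$th letter is 0 if $6l\in\mathcal A$, when the switch is *tied*, and 1 otherwise, when it is *free*. We use three definitions.

- A position $l\ge2$ is *leading* if the letters before it consist of an initial 0 followed by any number of complete blocks 1 and 00.
- A word is *admissible* if it consists of an initial 0, such blocks, and possibly a final single 0.
- A point is *settled* for a word if $|u_1+2|\le0.1$, $X_l=0$ at every tied switch, and it is balanced at every free switch.

In an admissible word, every free position is leading.

**Lemma A4.** At a settled point, the values $u_l$ at leading positions are at least $0.9$ and nondecreasing in $l$, and $X_l>0$ at free leading positions. If the word is admissible, then $u_l\le-1.9$ at all nonleading positions. If $X_l\ge0$ for all $l$, then the word is admissible.

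*Proof.* We have $u_1\le-1.9$. A tied switch sends $u$ to $-u-1$. Hence the initial 0 gives $u_2\ge0.9$, and a block 00 sends $u\ge0.9$ first to a value at most $-1.9$ and then back to $u$. Lemma A3(i) deals with a block 1. Finally, if all $X_l\ge0$, then Lemma A3(ii) forces the letter 0 at position 1 and immediately after each leading 0. ∎

Let $\mathcal D$ be the convex set defined by
$$z=0,\qquad \|a-a^\circ\|_\infty\le\eta,\qquad \|x\|_\infty\le20\Delta,$$
$$|y_t-y_t^*|\le3\Delta\ \ (t=0,1),\qquad |y_t-y_t^*|\le\eta\ \ (t\in\mathcal P\setminus\{1\}).$$
By (4) and Lemma A1, on $\mathcal D$ we have $|\alpha_j-\bar\alpha_j|\le C/M\le1/(4q)$ for $2\le j\le q-5$. Together with (7), this gives
$$D_j\alpha\ge1/(2q)\quad\text{on }\mathcal D,\qquad\text{for }j\notin\{1,q-1\}\cup\{6,12,\dots,6k\}. \tag{A7}$$

Let $V=\{v:D_1v=D_{q-1}v=0\}$. Define $\alpha^\circ\in V\cap\mathcal E$ by $y_1=y_1^*-\Delta$, $a=a^\circ$, and $r_l=0$ for all $l$. There $u_1=1$ and $1\le X_l=u_l\le5^{l-1}$. Thus $\alpha^\circ\in\mathcal D$, and $D_j\alpha^\circ\ge1/H$ for $2\le j\le q-2$.

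At $\alpha^\circ$ we have $2e^{y_1}=\pi_0+\pi_1$. The terms of (A3) that do not involve $\eta$ are therefore stationary along $V$. Also $\partial_x\Psi=-\partial_xQ=0$ there. Hence
$$|g(\alpha^\circ)^Tv|\le H\eta^2|v|_\eta\qquad(v\in V). \tag{A8}$$

The next two lemmas control the run up to the release of constraint 1.

**Lemma A5.** The first iteration adds constraint $q-1$ to $\mathcal A$.

*Proof.* At $\alpha^0$ we have $a=a^0+(q-2)\mathbf 1$ and $z=\eta^{12}$, and no active constraint involves $(a,z)$. By (A3), the $(a,z)$-part of $d$ differs from the Newton direction of $\Phi$ by $O(H\eta^3)$. The latter changes each of the five fitted log means $s$ by $\pi'e^{-s}-1$, where $\pi'$ is the proportion in that group. Since $\sum_m L_m=1$, (8) gives
$$z(d)\le-ce^{-(q-2)}+H\eta^3.$$
Thus $D_{q-1}d\le-\eta^{-12}/H$.

From $d^TWd=g^Td$ and (A4), we obtain $|d|\le H\eta^{-2}$. Hence $|D_jd|\le H\eta^{-2}$ for $2\le j\le q-2$. All inactive constraints have $D_j\alpha^0=1$, so $\gamma\le H\eta^{12}$ and $\gamma$ is attained at $q-1$.

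With $\xi_i=s_d(T_i)$,
$$\ell(\alpha^0+hd)-\ell(\alpha^0)=\sum_i\mu_i\{h\xi_i^2-(e^{h\xi_i}-1-h\xi_i)\}.$$
This is positive when $0<h\le1$ and $h\max_i|\xi_i|\le1$. Step S2 therefore returns $h\ge\eta^2/H>\gamma$. ∎

**Lemma A6.**

(a) At every test, $|\lambda_1|\le H\eta^9$ if constraint 1 is active, and $|\lambda_{q-1}|\le H\eta^{12}$ if constraint $q-1$ is active.

(b) Consider the first test, if there is one, that does not release one of the constraints $2,\dots,q-2$. At this test $|\alpha-\alpha^\circ|_\eta\le H\eta^2$ and $\mathcal A=\{1,q-1\}$, and constraint 1 is released.

(c) $\ell\le\ell(\alpha^\circ)+1$ on $V$.

*Proof.* (a) For $N\in\{0,1\}$ we have $Ns\le e^s/2$. Every iterate therefore satisfies
$$\sum_i\mu_i\le-2\ell(\alpha)\le-2\ell(\alpha^0)\le2ne^q\le H.$$

At a test, let $d$ solve (3) at the current point, and let a superscript minus mark quantities before the last step. We have $|s_{d^-}|\le\varepsilon$ and $\mathcal A^-\subset\mathcal A$. Applying (3) at both points with $v=d$ gives
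$$d^TWd=\sum_i\{\mu_i^-s_{d^-}(T_i)+\mu_i^--\mu_i\}s_d(T_i)\le C\varepsilon\sum_i\mu_i|s_d(T_i)|.$$
By the Cauchy–Schwarz inequality,
$$(d^TWd)^{1/2}\le H\varepsilon,\qquad \sum_i\mu_i|s_d(T_i)|\le H\varepsilon. \tag{A9}$$
The first and last components of (3) are
$$-\lambda_1=\sum_iB_1(T_i)\{N_i-\mu_i-\mu_is_d(T_i)\},\qquad \lambda_{q-1}=\sum_iB_q(T_i)\{N_i-\mu_i-\mu_is_d(T_i)\}. \tag{A10}$$
These prove (a).

(b) By Lemma A5, constraints 1 and $q-1$ are both active at this test. The test stops or releases one of them, so all multipliers are at most $H\eta^9$. Put $v=\alpha^\circ-\alpha\in V$. For $j\in\mathcal A$ we have $0\le D_jv\le C|v|$. Thus (3) and (A9) give
$$g(\alpha)^Tv\le H(\varepsilon+\eta^9)|v|\le H\eta^2|v|_\eta .$$
Apply (A4) on the part of the segment within distance one of $\alpha^\circ$. This gives
$$\{g(\alpha)-g(\alpha^\circ)\}^Tv=\int_0^1v^TW(\alpha^\circ-tv)v\,dt\ge\frac{|v|_\eta^2}{H\max(1,|v|)}.$$
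With (A8), we obtain $|v|_\eta\le H\eta^2\max(1,|v|)$. Since $\eta|v|\le|v|_\eta$, this forces $|v|\le1$, and hence $|v|_\eta\le H\eta^2$.

It follows that $D_j\alpha>0$ for $2\le j\le q-2$, so $\mathcal A=\{1,q-1\}$. In group 0 we have $\mu_i=\pi_1-1/M+O(H\eta^2)$, and the counts sum to $M\pi_1-2$. By (A10), $\lambda_1=\eta^9\{1+O(H\eta^2)\}$. This is positive and exceeds $\lambda_{q-1}$.

(c) If $v\in V$ and $|v|\le1$, then (A4) and (A8) give
$$\ell(\alpha^\circ+v)-\ell(\alpha^\circ)\le H\eta^2|v|_\eta-|v|_\eta^2/H.$$
The right side is at most one. It is negative when $|v|=1$, because then $|v|_\eta\ge\eta$. Concavity extends the bound to all of $V$. ∎

**Lemma A7.** Let $\alpha\in\mathcal D$, and let $\mathcal A$ consist of $q-1$ and some switches. Then the target lies in $\mathcal D$ and has $D_1(\alpha+d)>0$. At the target, $|u_1+2|\le0.03$ and $|Q_l|\le H\eta$ for every free $l$; in particular, the target is settled. For every tied $l$,
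$$\lambda_{6l}=\frac{\eta^2\omega^l}{\sigma_l}\{-Q_l(\alpha+d)+O(H\eta)\}. \tag{A11}$$

*Proof.* The $a$-part of $d$ differs by $O(H\eta^3)$ from the Newton direction of $\Phi(\cdot,0)$. By the quadratic convergence of Newton's method, the target has $\|a-a^\circ\|_\infty\le H\eta^2$.

For $t\in\mathcal P\cup\{0\}$, the $y_t$-component of (3) and expansion (A3) give
$$y_t(d)=\pi_te^{-y_t}-1+O\{H\eta^2(1+|d|)\}. \tag{A12}$$
In particular, $y_t(d)=O\{H\eta(1+|d|)\}$ for $t\ne0,1$.

The point $\alpha$ is within $\eta$ of $\mathcal E$. Hence the first and second derivatives of $\Psi+Q$ in $(y_1,x)$ are $O(H\eta)$ at $\alpha$. Since $Q$ is a quadratic function of $(y_1,x)$, the $x_l$-component of $g-Wd$ equals
$$-\eta^2\left[\partial_{x_l}Q(\alpha+d)+O\{H\eta(1+|d|)\}\right]. \tag{A13}$$
By (3), this component is zero at a free switch and equals $\lambda_{6l}$ at a tied one.

We have $x_l(d)=0$ at tied switches, and every principal submatrix of $\partial_x^2Q$ has smallest eigenvalue at least $1/H$. Thus (A12) and (A13) give $|d|\le H+H\eta|d|$, and so $|d|\le H$. This proves (A11) and the bound on $Q_l$.

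By (A12), the target value of $y_t$ differs from $y_t^*$ by at most $(y_t-y_t^*)^2+H\eta^2$. This is at most $\eta$ for $t\ne0,1$, and at most $\Delta/100$ for $t=0,1$. Hence $|u_1+2|\le0.03$ at the target. By (4), the target has $y_1>y_0$, which means $D_1(\alpha+d)>0$. Finally, (A5) gives $|x_l|\le4\Delta(11\rho)^{l-1}(3.03)\le20\Delta$ there. ∎

**Proof of Theorem 1 (Exponential Lower Bound)**

By (A4), the rows of the design matrix with $N_i=1$ have rank $q$. Hence $W$ is positive definite. Every term of $\ell$ is nonpositive, and a term with $N_i=1$ tends to $-\infty$ as $|s_\alpha(T_i)|\to\infty$. Thus $\ell$ tends to $-\infty$ at infinity, and (a) follows.

By Lemma A6(b), the algorithm cannot stop or release constraint $q-1$ before it releases constraint 1. At that release, the iterate lies in $\mathcal D$, the word is $11\cdots1$, and the point is balanced at every switch. We follow the run from there for as long as constraint $q-1$ stays active. Call the iterations between two consecutive tests a *phase*. If a phase never ends, the algorithm never stops and constraint $q-1$ stays active forever, so in counting releases we may suppose that each phase ends.

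*The state at a test.* Each new iterate lies between the preceding iterate and its target. A constraint $j$ can be added only if $D_j(\alpha+d)\le0$. By Lemma A7 and (A7), the iterates remain in $\mathcal D$ and only switches are added. At a test, the iterate is within $C\varepsilon$ of the last target, so it is settled. It is also feasible, so its word is admissible by Lemma A4.

*The constraint released.* At a test, the new target is settled for the current word. At a tied switch, $r_l=-u_l$ and $|u_l|\ge0.9$. By (A5) and (A11),
$$\lambda_{6l}=\frac{\eta^2\omega^l}{\sigma_l}\,u_l(1+\vartheta_l),\qquad|\vartheta_l|\le0.1,$$
with $u_l$ evaluated at the target. By Lemma A4, this multiplier is positive exactly at the leading zeros of the word. Along those positions $u_l$ is nondecreasing, while $\omega^l/\sigma_l$ more than doubles from each position to the next. These multipliers are at least $\eta^2/H$, and so they exceed $\lambda_{q-1}$. Therefore, whenever the word has a leading zero, the last leading zero is released.

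*A release ties all later switches.* Suppose that switch $i$ has just been released, or put $i=0$ if constraint 1 has just been released. The starting point of the phase is balanced at every free $l>i$. Every target is balanced at all switches that are free when it is computed. The set of free switches only shrinks during the phase, so each new iterate is balanced at every $l>i$ that was free during its step.

Suppose that a step ties switch $l$, where $i<l<k$. At the new iterate $X_l=0$, so Lemma A3(iii) gives $u_{l+1}\le-0.9$. If $l+1$ had been free during this step, Lemma A3(ii) would give $X_{l+1}<0$, contrary to feasibility. Thus
$$\text{for } i<l<k,\text{ switch $l$ can become tied only after switch $l+1$ is tied.} \tag{A14}$$

For $i=0$, the word at the end of the phase is admissible, so switch 1 has become tied. By (A14), the word is then $00\cdots0$.

Now let $i\ge2$. As long as the first $i$ letters are unchanged, every free $l\le i$ is leading. Each target then has $X_l>0$ by Lemma A4, so these letters never change during the phase. Because $i$ was the last leading zero, the letters after it were $011\cdots1$, as far as they exist. At the end of the phase, position $i+1$ is a leading zero. Admissibility forces switch $i+2$ to have become tied, and (A14) then forces all later switches to be tied. In summary, the last leading zero changes to 1, the earlier letters are unchanged, and all later letters become 0.

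*Counting.* Suppose that the last $m$ letters are zeros and begin at a leading position. Let $J_m$ be the number of releases needed to turn them into ones. Then $J_0=0$ and $J_1=1$. For $m\ge2$, these letters evolve as
$$0^m\ \longrightarrow\ 00\,1^{m-2}\ \longrightarrow\ 1\,0^{m-1}\ \longrightarrow\ 1^m,$$
so $J_m=J_{m-2}+1+J_{m-1}$. Hence $J_m=F_{m+2}-1$, where $F_1=F_2=1,F_3=2,\dots$ are the Fibonacci numbers.

Position 2 of the word $0^k$ is leading. Including the release of constraint 1, the algorithm therefore makes at least
$$1+J_{k-1}=F_{k+1}\ge\varphi^{k-1}\ge\varphi^{q/6-4}$$
releases before it can stop or release constraint $q-1$. The words increase lexicographically, so the active sets at these releases are distinct.

*The likelihood gap.* Take a feasible $\alpha\in\mathcal D$ and replace its coordinates $(a,z)$ by $(a^+,z^+)$. By (7), the result is feasible. By (7) and (A3), the replacement increases $\ell$ by at least $cM'-1$. Thus $\ell(\alpha)\le\ell(\hat\alpha)-cn$ at every feasible point of $\mathcal D$, including $\alpha^\circ$.

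This covers every iterate from the release of constraint 1 until the release of constraint $q-1$. The earlier iterates, from the first onward, lie in $V$, where Lemma A6(c) applies. The log likelihood at $\alpha^0$ is no larger than at the first iterate. This proves (b). ∎
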